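\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\title{Polynomial-Time Perfect Sampling for a Class of Bistable Dense Biased Nets, Away from Coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biased net is the equilibrium of an edge-updating chain which is generally not reversible and has no known likelihood. We study dense nets whose updating rule is monotone in reciprocity, degrees and shared partners, with diminishing returns. These include the baseline, parent and sibling biases, the last taken to be of order $1/n$. When such a net has two stable phases, we give a variational formula for the barrier to leaving each. The larger barrier selects the equilibrium phase. The smaller, $V$, determines the running time $e^{(V+o(1))n^2}$ of Coupling From The Past. For each fixed rule whose barriers differ, we nevertheless construct an exact sampler with polynomial expected running time. For fixed parent and sibling biases, exact sampling is thus polynomial at all but at most three values of the baseline probability. Near the critical point of the sibling model, we locate its discontinuous transition in closed form.
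\end{abstract}

\section{Introduction}

Many models of social networks are specified by a mechanism of tie formation, with the distribution of the network left implicit. Among the oldest are the biased nets of \citet{rapoport}, in which a tie forms when at least one of several ``bias events'' occurs. \citet{sfa} expressed these models through conditional tie probabilities, and \citet{butts18} made them well defined by using those probabilities as the updating rule of a Markov chain. The conditionals are in general incompatible \citep{butts24}, so the chain is not reversible, and its equilibrium is unknown even up to a normalizing factor. Both theory and inference therefore depend on simulation.

\citet{butts18} showed that monotone biased nets can be sampled exactly by Coupling From The Past \citep[CFTP;][]{pw}. His simulations revealed an abrupt jump in density under the sibling bias. For exponential family random graph (ERG) models, they also showed that coalescence is slow when distant structures compete. Two questions follow. When a biased net has two stable phases, which one does its equilibrium choose? And can the equilibrium be sampled exactly without waiting for the chain to travel between them?

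For dense ERG models, the first question is answered by maximizing a free energy \citep{cd}. Local chains can mix exponentially slowly \citep{bbs}, which limits the CFTP samplers of \citet{butts18} and \citet{cgl}, but attractive models can be sampled approximately by starting in a nondegenerate dominant phase \citep{bnn}. A biased net offers no explicit free energy. The weights of its phases are set by rare passages between them, as in the theory of \citet{fw}. That theory has been developed for finite-state mean-field systems \citep{bs}, and path large deviations are known for graphs with independently evolving edges \citep{bhm}. We know of no earlier result which identifies the dominant phase of a bistable biased net, or which samples such a net exactly in less than its mixing time.

Here we address both questions for dense monotone nets with triadic statistics and diminishing returns (conditions (A1)--(A3) below). We define two barriers, $V_-$ and $V_+$, by a variational problem over evolving blockmodels. Theorem~\ref{t:phase} shows that the phase with the larger barrier dominates, and that CFTP takes time $\exp\{(\min(V_-,V_+)+o(1))n^2\}$. Theorem~\ref{t:sample}, our main result, gives for each fixed rule with $V_-\ne V_+$ an exact sampler with polynomial expected running time. When the barriers are equal we obtain only $O(e^{\epsilon n^2})$, for each $\epsilon>0$.

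The method has three parts. First, we write the equilibrium exactly as a mixture of two laws, each of which is easy to sample. This adapts the regenerative samplers of \citet{mg} and \citet{ldl}, and leaves a single coin of unknown bias to be tossed. Second, we toss this coin exactly in subexponential time, by showing that every passage between phases contains a bounded time interval with a large likelihood ratio under one of $e^{O(n)}$ simple alternatives. This combines importance sampling from mixtures \citep{sb} with the use of regularity in graph large deviations \citep{cv}. Third, we arrange for the costly toss to be needed only with exponentially small probability. A rarely used expensive correction also appears, for rapidly mixing chains, in \citet{glmp}.

We begin with notation, and then develop the method. We next apply it to the classical biases, with the sibling model as an example, and close with its scope and limitations.

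\subsection{Notation and Core Concepts}

Let $y$ be the adjacency matrix of a loopless digraph on $n$ vertices. For $i\neq j$, let $s_{ij}(y)\in[0,1]^8$ list the quantities
\[
\frac1n\sum_{k\ne i,j}f_kg_k,\qquad f_k\in\{1,y_{ik},y_{ki}\},\quad g_k\in\{1,y_{jk},y_{kj}\},
\]
where one form of $f$ and one form of $g$ is chosen for each coordinate, not both constant. These are the four degrees of $i$ and $j$ and their four shared partner counts. The sibling statistic has $f_kg_k=y_{ki}y_{kj}$. Let $s(p)$ have entry $p$ in the degree coordinates and $p^2$ in the others.

In the chain $Y_t$, each ordered pair carries a Poisson clock of rate one. When it rings, a uniform coin is drawn, and $y_{ij}$ is set to 1 if the coin is below $\psi(y_{ji},s_{ij}(y))$ and to 0 otherwise. We call the clocks and coins the \emph{noise}. The equilibrium $\Pi$ is also that of the discrete chain which updates a uniformly chosen pair at each step. An arc in state $u$, whose reverse is in state $v$, flips at rate $r(u,v,s)$, where $r(0,v,s)=\psi(v,s)$ and $r(1,v,s)=1-\psi(v,s)$.

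We extend $\psi(w,s)$ affinely to $w\in[0,1]$, put $\varphi(p)=\psi(p,s(p))$, and assume the following.
\begin{itemize}
\item[(A1)] \emph{Monotonicity.} $\psi:[0,1]^9\to(0,1)$ is twice continuously differentiable and nondecreasing in each argument.
\item[(A2)] \emph{Diminishing returns.} $\psi(0,s)>s^T\nabla_s\psi(w,s)$ for all $w,s$.
\item[(A3)] \emph{Bistability.} $\varphi$ has exactly three fixed points $p_-<p_0<p_+$, and $\varphi'(p_\pm)<1<\varphi'(p_0)$.
\end{itemize}
By (A1), chains which share their noise preserve the subgraph order. Condition (A2) says that scaling up all arguments of $\psi$ raises it less than proportionally. Consider a biased net with baseline $d\in(0,1)$ and parent bias $\pi\in[0,1)$, in which each third-party event of type $h$ succeeds with probability $1-e^{-\sigma_h/n}$. Its rule is
\begin{equation}\label{e:bn}
\psi(w,s)=1-(1-d)(1-\pi w)e^{-\sigma^Ts},\qquad \sigma\in[0,\infty)^8.
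\end{equation}
This always satisfies (A1). It also satisfies (A2), because $(1+x)e^{-x}\le1$.

The chain \emph{frozen at $q$} uses $s(q)$ in place of every $s_{ij}$. Its dyads are independent and forget their initial states exponentially fast. Let $m_-,m_0,m_+$ be the stationary dyad laws, on $\{0,1\}^2$, of the chains frozen at $p_-,p_0,p_+$. Their arc densities are $p_-,p_0,p_+$. A graph is \emph{$\delta$-near $p$} if every coordinate of every $s_{ij}$ is within $\delta$ of that of $s(p)$. It is \emph{$\eta$-flat at $m$} if, for each $(u,v)$, the indicator matrix of $\{(i,j):i\ne j,\ (y_{ij},y_{ji})=(u,v)\}$ is within $\eta n$ in operator norm of the constant matrix $m(u,v)$.

A \emph{block state} on $K$ equal classes is an array of strictly positive laws $\mu_{ab}$ on $\{0,1\}^2$, with $\mu_{ab}(u,v)=\mu_{ba}(v,u)$. We regard $m_-,m_0,m_+$ as constant arrays. The density matrix is $W_{ab}=\mu_{ab}(1,0)+\mu_{ab}(1,1)$, and $s_{ab}(W)$ is defined as above, averaging over all $k\le K$. We write $\langle\cdot\rangle=K^{-2}\sum_{a,b,u,v}$ and measure distance by $\langle|\mu-\mu'|\rangle$. A \emph{block path} consists of block states $\mu(t)$ on a finite interval and bounded flip rates $\lambda_{ab}(u,v;t)\ge0$, whose fluxes $J=\mu\lambda$ satisfy
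\begin{equation}\label{e:cont}
\dot\mu_{ab}(u,v)=J_{ab}(1-u,v)-J_{ab}(u,v)+J_{ba}(1-v,u)-J_{ba}(v,u).
\end{equation}
Writing $r$ for $r(u,v,s_{ab}(W))$, the natural flux is $A=\mu r$. The \emph{action} of the path is
\[
I=\int\langle\ell(J,A)\rangle\,dt=\int\langle\mu\,\ell(\lambda,r)\rangle\,dt,\qquad \ell(x,z)=x\log(x/z)-x+z.
\]
The two \emph{barriers} are
\begin{equation}\label{e:V}
V_-=\inf\{I:\text{paths from $m_-$ to $m_+$}\},\qquad V_+=\inf\{I:\text{paths from $m_+$ to $m_-$}\},
\end{equation}
where $K$ and the duration are unrestricted.

We use two standard facts about the cut norm $n^{-2}\max_{S,S'}|\sum_{i\in S,j\in S'}y_{ij}|$. The first is the weak regularity lemma \citep{fk}. Given $\gamma>0$ and $q$, there is a $K$ such that any $q$ binary matrices of the same large order are each within $\gamma$ of their block averages over a common partition into $K$ classes, whose sizes differ by at most one. The second is that, for matrices $y,y'$ with entries in $[0,1]$ at cut distance at most $\gamma$,
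\begin{equation}\label{e:cut}
n^{-2}\sum_{i\ne j}|s_{ij}(y)-s_{ij}(y')|=O(\sqrt\gamma+1/n).
\end{equation}
Indeed, if $Z$ has entries in $[0,1]$, the mean square entry of $(y-y')Z/n$ is an average of sums $n^{-2}\sum_{i,k}(y-y')_{ik}a_ib_k$ with $|a_i|,|b_k|\le1$.

Throughout, $\psi$ is fixed and $n$ is large. ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over the permitted initial states. Statements about the lower phase have mirror images for the upper phase, with the same proofs. Running times count arithmetic operations, comparisons, exponentials, logarithms and uniform deviates at unit cost.

\section{Simulation Method}

We first study block paths, and then the behavior of the chain over polynomial times. These yield the mixture representation of $\Pi$. We then turn to passages between the phases, and finally assemble the algorithm.

\subsection{Underlying Mean Dynamics}

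Call a path \emph{free} if $\lambda=r$. Its density matrix solves
\begin{equation}\label{e:flow}
\dot W_{ab}=\psi(W_{ba},s_{ab}(W))-W_{ab}.
\end{equation}
This flow preserves order, and its solutions with all entries equal obey $\dot p=\varphi(p)-p$. Diminishing returns force every solution toward this form, by an argument familiar from the theory of concave operators \citep{kras}.

\begin{lemma}\label{l:hom}
There is a $\kappa>0$ such that, for every $K$, every solution of \eqref{e:flow} with entries in $[0,1]$ has $\max W(t)-\min W(t)\le2e^{-\kappa t}$.
\end{lemma}

\begin{proof}
Write $z=(w,s)$. By (A2) and compactness, $\psi(z)-z^T\nabla\psi(z)>\kappa$ for some $\kappa>0$. Hence $(\psi(\beta z)-\kappa)/\beta$ is strictly decreasing in $\beta>0$, and
\[
\psi(\beta z)>\beta\psi(z)+\kappa(1-\beta),\qquad 0\le\beta<1.
\]
Set $\beta=1-e^{-\kappa t}$. We claim that $W_{ab}\ge\beta W_{a'b}$ and $W_{ba}\ge\beta W_{ba'}$ for all $a,a',b$. This holds at $t=0$. While it holds, $(W_{ba},s_{ab})\ge\beta(W_{ba'},s_{a'b})$, so
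\[
\frac{d}{dt}(W_{ab}-\beta W_{a'b})>-(W_{ab}-\beta W_{a'b})+\kappa(1-\beta)-\dot\beta=-(W_{ab}-\beta W_{a'b}).
\]
The same is true for columns. No inequality can therefore be the first to fail. It follows that $\min W\ge\beta^2\max W$.
\end{proof}

Let $h(x)=\sqrt{1+x^2}-1$, and define the \emph{effort} of a path as $G=\int\langle\mu\,h(\lambda-r)\rangle dt$. Since $r$ lies in a compact subset of $(0,1)$, we have $\ell(\lambda,r)\ge c\,h(\lambda-r)$, and so $I\ge cG$. On an interval of given length, small effort makes $\int\langle|J-A|\rangle dt$ small, by Jensen's inequality. The map $\mu\mapsto A$ is Lipschitz uniformly in $K$. By Gronwall's inequality, a path of small effort on such an interval therefore stays close to the free path with the same start, uniformly in $K$.

\begin{lemma}\label{l:paths}
The following hold uniformly in $K$.
\begin{enumerate}
\item[(i)] For small $\delta$, a block state within $\delta$ of $m_-$, $m_0$ or $m_+$ can be joined to it, in either direction, with action $O(\delta\log(1/\delta))$. A path from within $\delta$ of $m_-$ to within $\delta$ of $m_0$ or $m_+$ has action at least $V_--O(\delta\log(1/\delta))$.
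\item[(ii)] For any $\delta,L>0$ there is an integer $T$ such that every path of duration $T$ and action at most $L$ spends more than half its time within $\delta$ of $\{m_-,m_0,m_+\}$.
\item[(iii)] Paths from $m_-$ to $m_+$ have effort bounded away from zero. Moreover, $0<V_\pm<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Interpolate linearly over time $\delta$. In each block, route the required mass around the cycle of four dyad states, symmetrizing when $a=b$. The flux is constant in time, with $J=O(1/\delta)$ and $\langle J\rangle=O(1)$. At time distance $t$ from the nonconstant end, $A\ge ct/\delta$. Integration gives the first assertion. A constant state near $m_0$ with density above $p_0$ converges freely to $m_+$. Thus $m_0$ can be joined to $m_+$ with arbitrarily small action, and the second assertion follows by concatenation.

(ii) Consider a free path, and fix $\delta'$ much smaller than $\delta$. By Lemma~\ref{l:hom}, its mean density $w$ obeys $\dot w=\varphi(w)-w+O(e^{-\kappa t})$. Removing the $\delta'$-neighborhoods of the fixed points from $[0,1]$ leaves four intervals. After a bounded time, $w$ moves through each in one direction only, at a speed bounded below. It therefore visits each at most once more, for a bounded time. Once $W$ has been uniformly close to a fixed point for a sufficiently long constant time, $\mu$ is within $\delta/2$ of the corresponding dyad law. A free path thus spends at most some constant time $T_1$ farther than $\delta/2$ from all three laws.

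Now cut a general path into intervals of length $4T_1$. All but a bounded number have so little effort that the path stays within $\delta/2$ of a free one. Taking $T$ large proves (ii).

(iii) Choose $T'$ with $2e^{-\kappa T'}<(p_0-p_-)/3$. If $\delta_0$ is small, a free path starting within $\delta_0$ of $m_-$ has mean density within $(p_0-p_-)/3$ of $p_-$ at time $T'$. All entries of $W(T')$ are then below a constant smaller than $p_0$. By comparison with scalar solutions, such paths converge uniformly to $m_-$, and so lie within $\delta_0/2$ of it at some fixed time $T_0$. A path of sufficiently small effort from $m_-$ therefore lies within $\delta_0$ of $m_-$ at every multiple of $T_0$. This is impossible for a path which reaches $m_+$ and then rests there. Finally, linear interpolation from $m_-$ to $m_+$ has finite action.
\end{proof}

\subsection{Bounding Processes and Local Coalescence}

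We compare $Y_t$ with processes whose dyads are independent and change only when their clocks ring. For such a process and any fixed $\gamma>0$, all statistics stay within $\gamma$ of their expectations until time $n^7$, with probability $1-e^{-\Omega(n)}$. To see this, apply Hoeffding's inequality on a time grid of small constant mesh, and a Poisson tail bound to the number of updates at each vertex between grid points. We refer to this fact as \emph{concentration}.

Say that the chain \emph{settles at} $p$ if, for each $\delta>0$, there is a constant $T_\delta$ such that w.h.p.\ it is $\delta$-near $p$ throughout $[T_\delta,n^7]$.

\begin{lemma}\label{l:local}
Fix $\delta,\eta>0$.
\begin{enumerate}
\item[(i)] For each $p<p_0$ there is a $\delta_p>0$ such that a chain started $\delta_p$-near $p$ settles at $p_-$. At any given time in $[n,n^7]$ it is w.h.p.\ $\eta$-flat at $m_-$.
\item[(ii)] From any start, w.h.p.\ there is a sign such that $Y_{2n^6}$ is $\delta$-near $p_\pm$ and $\eta$-flat at $m_\pm$.
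\item[(iii)] Two ordered chains with common noise which both settle at $p_-$ coalesce by time $n$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the chain follows the scalar flow. We then confine it to one side of $p_0$, and finally study the discrepancies between two ordered copies. We may assume that $\delta$ is small.

\emph{Tracking.} Let $W$ solve \eqref{e:flow} with $K=n$ and $W(0)=Y_0$, over a fixed horizon. Let $Y^\pm$ start at $Y_0$ and share its noise, with updating probabilities $\psi(Y^\pm_{ji},s_{ij}(W(t)))\pm\beta(t)$, where $\beta(t)=\beta_0e^{Bt}$ and $\beta_0$ is small. These processes have independent dyads. Their mean entries differ from those of $W(t)$ by at most $\int_0^t\beta\le\beta(t)/B$. By concentration, their statistics are within $3\beta(t)/B$ of those of $W(t)$. If $B$ exceeds three times the Lipschitz constant of $\psi$, induction over updates gives $Y^-\le Y\le Y^+$. Hence the statistics of $Y$ follow those of $W$ to any fixed accuracy, with probability $1-e^{-\Omega(n)}$.

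Apply this from every integer time, and use Lemma~\ref{l:hom}. For any $\gamma,T_1>0$ there is then a $T_0$ with the following property. W.h.p., for every $t\in[T_0,n^7]$, there is a scalar solution $p(\cdot)$ such that $Y_u$ is $\gamma$-near $p(u)$ for all $u\in[t,t+T_1]$. Take $\gamma=\delta/10$. Take $T_1$ so large that scalar solutions starting at least $\delta/4$ from $p_0$ are within $\gamma$ of $p_-$ or $p_+$ after time $T_1$. Chaining successive intervals shows that, w.h.p.:
\begin{itemize}
\item[$(*)$] if $Y_t$ is not $\delta$-near $p_0$ at some $t\ge T_0$, then it is $\delta$-near one and the same $p_\pm$ from time $t+T_1$ to time $n^7$.
\end{itemize}

\emph{Confinement.} Given $p<p_0$, choose $q$ with $\max(p,p_-)<q<p_0$. Let $U$ be the chain frozen at $q$, started at $x=Y_0$ with the same noise. Its stationary density $q'$ solves $q'=\psi(q',s(q))$, and $q'<q$ because $\varphi(q)<q$. Its means solve a linear equation, so
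\[
\mathrm{E}\,U_{ij}(t)=w(t)+a(t)(x_{ij}-p)+b(t)(x_{ji}-p),
\]
where $|a|,|b|\le1$ and $w(t)$ lies between $p$ and $q'$. If $x$ is $\delta_p$-near $p$, expanding the products gives $\mathrm{E}\,s_{ij}(U_t)=s(w(t))+O(\delta_p+1/n)$. For small $\delta_p$, concentration then gives $s_{ij}(U_t)\le s(q)$ until time $n^7$, w.h.p. While this holds, $Y_t\le U_t$. By $(*)$, the chain settles at $p_-$.

\emph{Flatness.} Suppose that $Y$ is sufficiently near $p_-$ throughout an interval of length $T$. On that interval it lies between the chains frozen at $p_--\delta'$ and $p_-+\delta'$, started from the empty and complete graphs. These have i.i.d.\ dyads, whose final laws tend to $m_-$ as $\delta'\to0$ and $T\to\infty$. W.h.p.\ they are therefore as flat as we please, and differ in an arbitrarily small fraction of arcs. This completes (i).

\emph{Discrepancies.} Let $Y\le Y'$ both be $\delta$-near a fixed point $p$, and differ in $D$ arcs. We claim that the drift of $D$ is
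\begin{equation}\label{e:drift}
\sum_{i\ne j}\bigl[\psi(Y'_{ji},s_{ij}(Y'))-\psi(Y_{ji},s_{ij}(Y))\bigr]-D=\bigl(\varphi'(p)-1+O(\delta+1/n)\bigr)D.
\end{equation}
Changing the first argument contributes $(\partial_w\psi(p,s(p))+O(\delta))D$. For the second, $\sum|s_{ij}(Y')-s_{ij}(Y)|=O(D)$, so we may linearize at $s(p)$ with error $O(\delta D)$. Add the discrepant arcs one at a time. Take the sibling coordinate, and let $g(w)$ be the corresponding partial derivative of $\psi$ at $(w,s(p))$. Adding $(k,i)$ to an intermediate graph $y$ contributes $n^{-1}\sum_j(g(Y_{ji})+g(Y_{ij}))y_{kj}$. Since $g$ is affine, this is a combination of degrees and shared partner counts, each lying between its values for $Y$ and $Y'$. It thus equals $2pg(p)+O(\delta+1/n)$. The other shared partner coordinates behave identically, and a degree coordinate likewise contributes $g(p)+O(\delta+1/n)$. Summing proves \eqref{e:drift}.

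At $p_-$, \eqref{e:drift} shows that $e^{ct}D_t$ is a supermartingale while both chains remain near. This proves (iii).

At $p_0$, $e^{-ct}D_t$ is a submartingale until the first time $\tau$ at which either chain is not $\delta$-near $p_0$. Start from graphs $x,x'$ which differ in one arc. Then $1\le n^2(\Pr(\tau\le n)+e^{-cn})$. So from at least one of the two graphs, the chain leaves this neighborhood by time $n$ with probability at least $1/(4n^2)$. From $x$, the first update occurs within unit time and leads to $x'$ with probability $\Omega(n^{-2})$. From every state, the chain thus leaves by time $n+1$ with probability $\Omega(n^{-4})$. W.h.p.\ it does so during $[T_0,n^6]$. Now $(*)$ and the flatness argument give (ii).
\end{proof}

\subsection{Regeneration Within a Phase}

A $p$-coin is a procedure returning independent Bernoulli$(p)$ draws, where $p$ need not be known. We use the linear Bernoulli factory of \citet{huber}: given $C>1$ and $\epsilon>0$ with $Cp\le1-\epsilon$, it produces a $Cp$-coin from an expected $O(C/\epsilon)$ tosses of a $p$-coin.

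As in \citet{ldl}, this also gives an $(a/p)$-coin at constant expected cost, whenever $p\ge b>a$ for constants $a,b>0$. Draw $k\ge0$ with probability $a(1-a)^k$, and require $k$ successes of a $(1-p)/(1-a)$-coin.

We divide time into \emph{rounds} of length $S=2n^6+3n$.

\begin{lemma}\label{l:regen}
Fix $\eta>0$. There are laws $\nu_\pm$, supported on graphs $\eta$-flat at $m_\pm$, and a randomized rule which marks each round $-$ or $+$, or leaves it unmarked, with the following properties.
\begin{enumerate}
\item[(i)] From every initial state, a round is marked with probability exactly $1/4$. Given that state and the mark $\pm$, the final state has law $\nu_\pm$.
\item[(ii)] Draws from $\nu_\pm$, and rounds with their marks, can be generated in expected polynomial time.
\item[(iii)] For every $\delta'>0$, a draw from $\nu_\pm$ is w.h.p.\ $\delta'$-near $p_\pm$.
\item[(iv)] There is a $\delta>0$ such that, given any history of a round which is $\delta$-near $p_\pm$ at time $2n^6$, the mark is $\pm$ with probability at least $1/9$.
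\end{enumerate}
\end{lemma}

\begin{proof}
We find noise at the end of a round which usually erases the past, and then correct for the word ``usually.''

Fix $q\in(p_-,p_0)$, with $q'$ as in the confinement argument. Let $\omega'$ be noise of duration $2n$. Call it \emph{good for $-$} if it has at most $n^4$ updates and the following hold.
\begin{itemize}
\item[(a)] If the chain frozen at $q$ is started from its stationary law, its conditional expected statistics given $\omega'$ are at most $(s(q)+s(q'))/2$ throughout the first half of $\omega'$.
\item[(b)] Let $v$ result from running that frozen chain through the first half, starting from the complete graph. The true chains run through the second half from $v$ and from the empty graph end in the same graph $z(\omega')$.
\item[(c)] The graph $z(\omega')$ is $\eta$-flat at $m_-$.
\end{itemize}
These conditions can be checked in polynomial time, since (a) requires following only four initial states per dyad. They hold w.h.p. For (a), apply concentration to the conditional means, which are independent across dyads. For (b) and (c), apply Lemma~\ref{l:local}, noting that $v$ is w.h.p.\ near $q'<p_0$. Let $\nu_-$ be the law of $z(\omega')$ given that $\omega'$ is good. It can be sampled by rejection, and satisfies (iii). Define goodness for $+$, and $\nu_+$, symmetrically.

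Let $x'$ be the state at time $2n^6$ of a round. Let $\omega$ be the next $n$ time units of noise, and $\omega'$ the last $2n$. Suppose that $x'$ is $\delta$-near $p_-$, with $\delta$ small, and that $\omega'$ is good for $-$. We claim that
\[
g(x',\omega'):=\Pr\nolimits_\omega\bigl(\text{the round ends at }z(\omega')\bigr)\ge3/4.
\]
Run the frozen chain $U$ from $x'$. During $\omega$, confinement gives $Y\le U$ w.h.p. At the end of $\omega$, the dyads of $U$ are independent, and each has a law within $o(1)$ of the stationary one. Since $\omega'$ is fixed, they remain independent afterwards. By (a) and Hoeffding's inequality at its at most $n^4$ update times, w.h.p.\ $s_{ij}(U)\le s(q)$ throughout the first half of $\omega'$. At the midpoint we then have $Y\le U\le v$, and (b) proves the claim.

Give the round a provisional mark $-$ if $x'$ is $\delta$-near $p_-$, $\omega'$ is good for $-$, the round ends at $z(\omega')$, and an independent $1/(2g(x',\omega'))$-coin succeeds. The required $g$-coin is obtained by resampling $\omega$. Given such an $x'$ and any good $\omega'$, the provisional mark has probability exactly $1/2$. Conditionally on it, the final state therefore has law $\nu_-$. Treat $+$ in the same way.

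By Lemma~\ref{l:local}(ii), the probability $a(x)$ of a provisional mark from initial state $x$ is at least $1/2-o(1)$. An $a(x)$-coin is obtained by simulating an independent round from $x$. Retain a provisional mark if an independent $1/(4a(x))$-coin succeeds. This gives (i), (ii) and (iv).
\end{proof}

Let $\Pi_\pm$ be the law obtained by starting from $\nu_\pm$, drawing $j\ge0$ with probability $\frac14(\frac34)^j$, and running $j$ rounds, each conditioned by rejection to be unmarked. Both laws can be sampled exactly in expected polynomial time. Let $k_-$ be the probability that the first mark after a start from $\nu_-$ is $+$, and define $k_+$ symmetrically.

If $P$ is the kernel of a round and $R$ its unmarked part, then $\Pi_-=\frac14\nu_-+\Pi_-R$. The state just before the first marked round has law $\Pi_-$. Hence $\Pi_-P=\Pi_-+\frac14k_-(\nu_+-\nu_-)$, and similarly for $\Pi_+$. We shall see that $k_\pm>0$. By uniqueness of the equilibrium,
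\begin{equation}\label{e:mix}
\Pi=\frac{k_+\Pi_-+k_-\Pi_+}{k_-+k_+}.
\end{equation}
It remains to choose between the two components, although both $k_-$ and $k_+$ are unknown and exponentially small.

\subsection{Detection of Passages Between Phases}

We begin with a lower bound on the probability of a passage.

\begin{lemma}\label{l:lower}
Given $\epsilon,\delta>0$, there are $T,\eta>0$ such that, from any graph $\eta$-flat at $m_-$, the graph $Y_T$ is $\delta$-near $p_+$ with probability at least $e^{-(V_-+\epsilon)n^2}$.
\end{lemma}

\begin{proof}
Take a path from $m_-$ to $m_+$ with action $I<V_-+\epsilon/2$, and append a long rest at $m_+$. Split the vertices into $K$ nearly equal classes. Let $Q$ be the law under which dyads evolve independently, with the flip rates $\lambda$ of the path. Because of the final rest, the desired event $E$ has $Q(E)\to1$.

Within a block, the law of a dyad under $Q$ is a linear function of the indicators of its initial state. By flatness and Hoeffding's inequality, at each time the dyad indicator matrices are w.h.p.\ within $O(\eta)+o(1)$ of $\mu(t)$ in cut norm. The constants here depend on the path. By \eqref{e:cut}, the relative entropy of $Q$ with respect to the true chain is
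\[
H=\mathrm{E}_Q\int\sum_{i\ne j}\ell(\lambda_{ij},r_{ij})\,dt=n^2\bigl(I+O(\sqrt\eta)+o(1)\bigr),
\]
where $\lambda_{ij}$ and $r_{ij}$ are the two flip rates at the current graph. The entropy inequality $\Pr(E)\ge\exp\{-(H+\log2)/Q(E)\}$ completes the proof.
\end{proof}

For sampling we need more than a matching upper bound. We need an event which contains \emph{every} passage, and on which we can condition.

A \emph{tilt} $\theta$ specifies a vertex partition, a division of a time interval into bins, and a real number for each \emph{cell}. A cell consists of a bin, an ordered pair of classes and a dyad state $(u,v)$. Under the tilt, the intensity of those updates which flip an arc is multiplied by $e^\theta$, with $\theta$ evaluated at the arc's cell. Other updates are unaffected. Tilted noise is easily simulated, and its likelihood ratio against ordinary noise is $e^{\Lambda_\theta}$, where
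\[
\Lambda_\theta=\sum_{\text{cells}}\bigl[\theta N-(e^\theta-1)B\bigr].
\]
Here $N$ is the number of flips in the cell, and $B$ is the time integral of its total untilted flip rate.

For a partition into $K$ nearly equal classes, the \emph{block frequency} $\hat\mu_{ab}(u,v)$ of a graph is $(K/n)^2$ times the number of ordered pairs in block $(a,b)$ with state $(u,v)$.

\begin{lemma}\label{l:tilt}
Given $T,L,\epsilon>0$, there are an integer $K$ and a set $\Theta$ of $e^{O(n)}$ tilts with the following property. Take any trajectory on $[0,T]$ for which $\Lambda:=\max_{\theta\in\Theta}\Lambda_\theta<Ln^2$. Then there are a partition into $K$ nearly equal classes and a block path, of action at most $\Lambda/n^2+\epsilon$, which stays within $\epsilon$ of the block frequencies of the trajectory.
\end{lemma}

\begin{proof}
We smooth the block frequencies into a path, and then fit a tilt to its fluxes. We choose in turn a small $\zeta$, a large $M$, a small $\gamma$, a small bin length $\tau$ dividing $T$, and $K$. The set $\Theta$ consists of all tilts with $K$ classes and values in a sufficiently wide and fine fixed grid, containing $0$ and $\log(1/\tau)$. Implied constants depend only on $\psi,T,L$.

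If a bin contains more than $\gamma n^2$ flips, the tilt equal to $\log(1/\tau)$ on that bin and zero elsewhere has $\Lambda_\theta\ge(\gamma\log(1/\tau)-1)n^2$. For small $\tau$ this exceeds $Ln^2$. So every bin contains at most $\gamma n^2$ flips. Apply weak regularity, with accuracy $\gamma$, to the graphs at the endpoints of the bins. This fixes $K$ and the partition.

In each cell put $\hat J=K^2N/(n^2\tau)$ and $\hat B=K^2B/(n^2\tau)$. Interpolate $\hat\mu$ linearly within bins, and set
\[
\mu=(1-\zeta)\hat\mu+\zeta_{ab}/4,\qquad J=(1-\zeta)\hat J+\zeta,
\]
where $\zeta_{ab}=\zeta+O(K/n)$ makes each $\mu_{ab}$ sum to one. Counting flips verifies \eqref{e:cont}, so this is a block path. It stays within $O(\zeta+\gamma)$ of the block frequencies.

Let $r^\circ$ be its natural rate at the start of a bin, and put
\[
A'=(1-\zeta)\hat B+\zeta r^\circ/4,\qquad\theta=\log(J/A'),\qquad I'=\int\langle\ell(J,A')\rangle dt.
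\]
These values of $\theta$ are bounded independently of $n$ and of the trajectory. In every cell,
\[
(1-\zeta)\bigl[\theta\hat J-(e^\theta-1)\hat B\bigr]=\ell(J,A')-\zeta\bigl[\theta-(e^\theta-1)r^\circ/4\bigr]\ge\ell(J,A')-O(\zeta).
\]
Summing over cells and rounding $\theta$ to the grid gives $I'\le\Lambda/n^2+O(\zeta)\le L+1$. Since $A'\le2$, it follows that
\[
\int\langle J\rangle dt=O(1),\qquad\int\langle J\mathbf 1_{J>M}\rangle dt=O(1/\log M).
\]

It remains to replace $A'$ by the natural flux $A$. By regularity, \eqref{e:cut} and the bound on flips per bin, the statistics of the graph differ from those of $\hat\mu$ by $O(\sqrt\gamma)$ on average at every time. Passing from $\hat\mu$ to $\mu$ changes each statistic by $O(\zeta)$. As the rates are bounded below,
\[
A'=(1+O(\zeta))A+\xi,\qquad\langle|\xi|\rangle=O(\sqrt\gamma).
\]
Both $A$ and $A'$ lie in $[c\zeta,2]$. Hence $|\log(A'/A)|$ is both $O(\zeta+|\xi|/\zeta)$ and $O(\log(1/\zeta))$. Using the first bound where $J\le M$ and the second elsewhere,
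\[
I-I'=\int\langle J\log(A'/A)+A-A'\rangle dt=O\Bigl(\zeta+\frac{M\sqrt\gamma}{\zeta}+\frac{\log(1/\zeta)}{\log M}\Bigr).
\]
Our order of choices makes this as small as required.
\end{proof}

Given $\epsilon>0$, put $M_\pm=e^{-(V_\pm-2\epsilon)n^2}$. Given also an integer $T$ and a set $\Theta$ of tilts of duration $2T$, a \emph{window} is an interval $[t,t+2T]$ with $t$ a nonnegative integer. Call it \emph{rare for $-$} if the likelihood ratio
\[
\mathcal R=|\Theta|^{-1}\sum_{\theta\in\Theta}e^{\Lambda_\theta},
\]
computed on that window, is at least $1/M_-$. By Markov's inequality this has probability at most $M_-$, whatever the past.

\begin{lemma}\label{l:cross}
Given $\epsilon>0$, one can choose $T$, a set $\Theta$ of size $e^{O(n)}$, and $\eta>0$ so that the following holds for large $n$. Every trajectory which is $\eta$-flat at $m_-$ at time $0$, and $\eta$-flat at $m_+$ at a time $t^*>0$, has a window which begins before $t^*$ and is rare for $-$.
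\end{lemma}

\begin{proof}
By Lemma~\ref{l:paths}(i), choose $\delta$ so that paths from within $\delta$ of $m_-$ to within $\delta$ of $m_0$ or $m_+$ have action at least $V_--\epsilon/2$. Require also that the three laws be more than $4\delta$ apart. Take $T$ from Lemma~\ref{l:paths}(ii) with $L=V_-$. Apply Lemma~\ref{l:tilt} with duration $2T$, the same $L$, and accuracy $\min(\epsilon,\delta)/2$. Choose $\eta$ so that a graph $\eta$-flat at $m$ has block frequencies within $\delta/2$ of $m$, for every partition into $K$ nearly equal classes.

Suppose that no window beginning before $t^*$ is rare. On each such window $\Lambda<(V_--\epsilon)n^2$, so it has an approximating block path of action less than $V_--\epsilon/2$. Let $\mu^k$ be the path for $[kT,(k+2)T]$. Its partition may depend on $k$.

The path $\mu^0$ starts within $\delta$ of $m_-$. Suppose inductively that $\mu^k$ is within $\delta$ of $m_-$ at some time no later than $\min(t^*,(k+1)T)$. It cannot subsequently come within $\delta$ of $m_0$ or $m_+$. In particular $t^*>(k+2)T$, so $\mu^{k+1}$ is defined. On their common interval, each of $\mu^k$ and $\mu^{k+1}$ spends more than half its time within $\delta$ of the three laws, so at some time both are that close. At this time the dyad census of the graph, which does not depend on the partition, is within $3\delta/2$ of both laws concerned. They must therefore be the same law, namely $m_-$. The induction continues for all $k$, contradicting $t^*<\infty$.
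\end{proof}

From now on, for a given $\epsilon$, we take $\eta$ small enough for Lemmas~\ref{l:lower} and~\ref{l:cross} in both directions, and use it in Lemma~\ref{l:regen}. The following procedure is the \emph{passage coin} for $-$.
\begin{enumerate}
\item Draw $j\ge0$ with probability $\frac14(\frac34)^j$. Start from $\nu_-$ and run $j$ rounds conditioned to be unmarked.
\item Draw an integer $t$ uniformly from $[jS,(j+1)S)$, and run the chain to time $t$.
\item Generate the noise on $[t,t+2T]$ under a uniformly chosen tilt in $\Theta$. Fail if this window is not rare for $-$. Otherwise, fail with probability $1-1/(M_-\mathcal R)$.
\item Continue with ordinary noise, applying the marking rule to each remaining round. Succeed if the first mark is $+$ and no window beginning before $t$ is rare for $-$.
\end{enumerate}

\begin{lemma}\label{l:coin}
The passage coins have expected cost $e^{O(n)}$, and their success probabilities are exactly $\alpha_\pm=k_\pm/(4SM_\pm)$. Moreover, $\alpha_\pm\ge e^{-4\epsilon n^2}$.
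\end{lemma}

\begin{proof}
The noise which survives step 3 has density $\mathbf 1_{\text{rare}}/M_-$ with respect to ordinary noise. The event on which step 1 conditions has probability $(3/4)^j$. Hence
\[
\alpha_-=\frac1{4SM_-}\sum_{j\ge0}\ \sum_{t=jS}^{(j+1)S-1}\Pr\nolimits_{\nu_-}\left(\begin{array}{c}\text{the first $j$ rounds are unmarked, the first mark is $+$,}\\ \text{and the first rare window begins at $t$}\end{array}\right).
\]
These events are disjoint. A round marked $+$ ends in a graph flat at $m_+$, so by Lemma~\ref{l:cross} their union is the event that the first mark is $+$. This proves the formula. The procedure evaluates $\mathcal R$ on an expected polynomial number of windows, which gives the cost.

By Lemmas~\ref{l:lower}, \ref{l:local}(i) and \ref{l:regen}(iv), the very first round is marked $+$ with probability at least $ce^{-(V_-+\epsilon)n^2}$. This gives the lower bound.
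\end{proof}

\subsubsection{The Dominant Phase and the Time to Coalescence}

These estimates determine both the equilibrium phase and the performance of the existing exact sampler.

\begin{theorem}\label{t:phase}
Assume (A1)--(A3), and let $V_\pm\in(0,\infty)$ be given by \eqref{e:V}.
\begin{enumerate}
\item[(i)] If $V_->V_+$, then for each $\delta>0$ a draw from $\Pi$ is w.h.p.\ $\delta$-near $p_-$. If $V_+>V_-$, it is w.h.p.\ $\delta$-near $p_+$.
\item[(ii)] If $\tau_n$ is the coalescence time of the chains started from the empty and complete graphs, then $n^{-2}\log\tau_n\to\min(V_-,V_+)$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For fixed $j$, conditioning $j$ rounds to be unmarked multiplies probabilities by at most $(4/3)^j$. Lemmas~\ref{l:regen}(iii) and \ref{l:local}(i) thus show that a draw from $\Pi_\pm$ is w.h.p.\ $\delta$-near $p_\pm$. Lemma~\ref{l:coin} gives
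\begin{equation}\label{e:ratio}
k_-/k_+\le e^{-(V_--V_+-4\epsilon)n^2}.
\end{equation}
Take $\epsilon$ small and apply \eqref{e:mix}.

(ii) Let $V=\min(V_-,V_+)$, take $\epsilon<V/3$, and put $t=e^{(V-3\epsilon)n^2}$. At time $n$ the lower chain is w.h.p.\ flat at $m_-$. By a union bound, w.h.p.\ it has no window rare for $-$ beginning before $t$. By Lemma~\ref{l:cross} it is then not flat at $m_+$ at time $t$, so by Lemma~\ref{l:local}(ii) it is w.h.p.\ flat at $m_-$. Likewise, the upper chain is w.h.p.\ flat at $m_+$ at time $t$. Thus $\tau_n>t$ w.h.p.

Conversely, suppose that $V=V_-$. By Lemma~\ref{l:lower}, the lower chain is near $p_+$ at time $n+O(1)$ with probability at least $\frac12e^{-(V+\epsilon)n^2}$. By Lemma~\ref{l:local}, it then w.h.p.\ meets a chain restarted from the complete graph, and hence the upper chain, within a further time $n$. Each interval of length $3n$ therefore maps all states to one with probability at least $e^{-(V+2\epsilon)n^2}$. Disjoint intervals are independent, so $\tau_n\le e^{(V+3\epsilon)n^2}$ w.h.p.
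\end{proof}

The backward coalescence time of CFTP has the same law as $\tau_n$. CFTP is thus exponentially slow throughout the bistable region, even where one phase carries almost all of the probability.

\subsection{Algorithm}

To choose a component of \eqref{e:mix}, we use the two-coin method of \citet{glr}. Given known weights $w_\pm>0$, choose a sign with probability proportional to $w_\pm$, toss its passage coin, and repeat until a toss succeeds. The winning sign is $-$ with odds $w_-\alpha_-:w_+\alpha_+$. Call this a \emph{race}. By Lemma~\ref{l:coin}, its expected cost is at most $e^{5\epsilon n^2}$, whatever the weights.

Suppose that $\Delta=V_--V_+>0$, the opposite case being symmetric. Put $\epsilon=\Delta/20$ and $\beta=e^{-\Delta n^2/2}$. Let $\chi$ be the probability that $-$ wins the race with weights $w_-=M_-/\beta$ and $w_+=M_+$.

\medskip
\noindent\textbf{Algorithm 1: Exact sampling from a bistable biased net.}
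\begin{enumerate}
\item With probability $1-\beta$, return a draw from $\Pi_-$.
\item Otherwise, draw $i\ge1$ with probability $2^{-i}$. Toss $i-1$ coins of probability $1-\beta$. Toss also $i$ coins of probability $2\chi$, produced by the linear factory from independent races.
\item If all these tosses succeed, return a draw from $\Pi_+$. If not, return a draw from $\Pi_-$.
\end{enumerate}

\begin{theorem}\label{t:sample}
Fix a rule $\psi$ which satisfies (A1)--(A3) and can be evaluated at unit cost. If $V_-\ne V_+$, there is an algorithm which, given $n$, returns a graph with law exactly $\Pi$ in expected time polynomial in $n$. If $V_-=V_+$, then for each $\epsilon>0$ there is an exact algorithm with expected time $O(e^{\epsilon n^2})$.
\end{theorem}

\begin{proof}
The finitely many $n$ too small for the preceding lemmas are handled by CFTP. For the others, Lemma~\ref{l:coin} gives $\chi/(1-\chi)=k_-/(\beta k_+)$. By \eqref{e:ratio}, $\chi\le1/4$, so the factory is valid and uses a bounded expected number of races per toss. Algorithm 1 selects $\Pi_+$ with probability
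\[
\beta\sum_{i\ge1}(1-\beta)^{i-1}\chi^i=\frac{\beta\chi}{1-\chi+\beta\chi}=\frac{k_-}{k_-+k_+}.
\]
By \eqref{e:mix}, its output has law $\Pi$. Step 2 contributes $O(\beta e^{5\epsilon n^2})=O(e^{-\Delta n^2/4})$ to the expected cost, and the final draw has polynomial expected cost.

If $V_-=V_+$, run a single race with weights $M_\pm$, and draw from $\Pi_+$ exactly when $-$ wins. Replacing $\epsilon$ by $\epsilon/5$ gives the stated cost.
\end{proof}

The algorithm never evaluates $\Pi$ or the passage probabilities. It uses their exponents only to set the scale of the two coins, and that scale cancels from the output. In particular, the barriers need be known only to a fixed small accuracy.

\section{Application to the Classical Biases}

We now return to the rule \eqref{e:bn}. Here the exceptional case of equal barriers occurs for at most one baseline probability.

\subsection{Uniqueness of the Transition}

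\begin{theorem}\label{t:class}
Fix $\pi\in[0,1)$ and $\sigma\in[0,\infty)^8$ in \eqref{e:bn}. The values $d\in(0,1)$ satisfying (A3) form an open interval $(d_1,d_2)$, possibly empty. If it is nonempty, $V_-$ is strictly decreasing and $V_+$ strictly increasing on it. There is then a $d^*\in[d_1,d_2)$, with $d^*>d_1$ whenever $d_1>0$, such that the equilibrium concentrates near $p_-$ for $d_1<d<d^*$ and near $p_+$ for $d^*<d<d_2$.

In all cases, for each $d\in(0,1)$ with at most three exceptions, the net can be sampled exactly in expected polynomial time.
\end{theorem}

\begin{proof}
We count the fixed points, and then compare the barriers at two baselines.

Let $a_1$ and $a_2$ be the sums of the degree and shared partner coordinates of $\sigma$. The fixed points solve
\[
F(p):=\log\frac{1-\pi p}{1-p}-a_1p-a_2p^2=-\log(1-d),
\]
and at such a point $1-\varphi'$ has the sign of $F'$. We have $F(0)=0$, $F(1^-)=\infty$ and $F'''>0$. Thus $F'$ has at most two zeros, and (A3) holds on an interval $(d_1,d_2)$. Outside this interval, apart from at most two values of $d$, there is a unique fixed point and it has $\varphi'<1$. In that case the tracking argument and \eqref{e:drift}, which do not use (A3), show that the extreme chains coalesce by time $n$ w.h.p. CFTP then has polynomial expected cost.

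Now take $d<d'$ in $(d_1,d_2)$, and use primes for the second model. We have $\psi'\ge\psi+b$ for some $b>0$, and $p_-<p_-'<p_0'<p_0<p_+<p_+'$. Take any path from $m_-$ to $m_+$, with action $I$ and effort $G$. Let $X$ be the process which realizes it in Lemma~\ref{l:lower}. We construct a process $X'\ge X$. The initial graphs have i.i.d.\ dyads with laws $m_-$ and $m_-'$, ordered by coupling the two frozen chains.

For a given arc, let $\lambda$ be its flip rate in $X$. Let $r$ and $r'$ be its natural rates under $\psi$ at $X$ and under $\psi'$ at $X'$. Its flip rate in $X'$ is
\[
\lambda'=\begin{cases}\max(\lambda,r')&\text{if the arc is absent from both graphs,}\\ \min(\lambda,r')&\text{if it is present in both,}\\ r'&\text{otherwise.}\end{cases}
\]
Making flips simultaneous whenever possible in the first two cases preserves $X'\ge X$. We claim that
\begin{equation}\label{e:save}
\ell(\lambda',r')\le\ell(\lambda,r)-c_b\,h(\lambda-r)
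\end{equation}
for some $c_b>0$. If $\lambda'=r'$, the left side is zero and the claim is immediate. Otherwise $\lambda'=\lambda$, and either $\lambda>r'\ge r+b$ or $\lambda<r'\le r-b$. Integrating $\partial_z\ell(\lambda,z)=1-\lambda/z$ between $r$ and $r'$ then gives a saving of at least $b|\lambda-r|/2$. This proves \eqref{e:save}.

By convexity of $\ell$, the relative entropy of $X'$ with respect to the primed chain is at most $\mathrm{E}\int\sum\ell(\lambda',r')\,dt$. By \eqref{e:save} and the calculation in Lemma~\ref{l:lower}, this is at most $n^2(I-c_bG+o(1))$. At its final time, $X'$ w.h.p.\ contains a graph near $p_+>p_0'$. By Lemma~\ref{l:local} and monotonicity, the primed chain continued from there is w.h.p.\ flat at $m_+'$ after a further time $n$.

The primed chain therefore makes a passage in time $O(n)$ with probability at least $\exp\{-(I-c_bG+o(1))n^2\}$. Lemma~\ref{l:cross} and a union bound over windows give $V_-'\le I-c_bG$. Since $G$ is bounded below by Lemma~\ref{l:paths}(iii), $V_-'<V_-$. The mirror argument gives $V_+<V_+'$.

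As $d\uparrow d_2$, the laws $m_-$ and $m_0$ merge. The interpolation in Lemma~\ref{l:paths}(i), whose constants are locally uniform in $d$, then gives $V_-\to0$. Meanwhile $V_+$ is positive and increasing. Similarly, if $d_1>0$ then $V_+\to0$ as $d\downarrow d_1$. Let $d^*$ be the infimum of the $d$ with $V_-<V_+$. Theorems~\ref{t:phase} and~\ref{t:sample} complete the proof.
\end{proof}

\subsection{Example: Locating the Sibling Transition}

Consider the baseline and sibling biases alone, so that $\sigma$ is a scalar and $\varphi(p)=1-(1-d)e^{-\sigma p^2}$. Solving $F'=F''=0$ shows that bistability begins at the critical point
\[
\sigma=2,\qquad d=1-\sqrt e/2\approx0.176,\qquad p=1/2.
\]
At the value $d=0.125$ used by \citet{butts18}, the model is bistable for $\sigma$ between about $2.17$ and $2.49$. With 23 third parties, this corresponds to event probabilities of about $0.09$ to $0.10$. Our results are asymptotic, but this is where his simulations on 25 vertices jump.

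A natural guess for the barriers is obtained by keeping the graph homogeneous during the passage. This leads to the potential
\[
\Phi(p)=\int_{1/2}^p\bigl(\logit w-\logit\varphi(w)\bigr)\,dw.
\]
The guess is exact near the critical point, but far from it can be wrong by an unbounded factor.

\begin{theorem}\label{t:sib}
In the baseline and sibling model, the following hold.
\begin{enumerate}
\item[(i)] For all bistable $(d,\sigma)$ sufficiently close to the critical point, $V_\pm=\Phi(p_0)-\Phi(p_\pm)$. There the transition occurs exactly where
\[
\int_{p_-}^{p_+}\bigl(\logit w-\logit\varphi(w)\bigr)\,dw=0.
\]
\item[(ii)] If $d=1/(8\sigma)$ and $\sigma\to\infty$, then $\Phi(p_0)-\Phi(p_-)$ is of order $1/\sigma$, whereas $V_-=O(\sigma^{-2}\log\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For the upper bound take $K=1$, with independent arcs of density $w$. Use total formation flux $w(1-\varphi(w))$ and dissolution flux $(1-w)\varphi(w)$. Then $\dot w=w-\varphi(w)$, and action accrues at rate $\Phi'(w)\dot w$. This path climbs from near $p_-$ to near $p_0$. Lemma~\ref{l:paths}(i) gives $V_-\le\Phi(p_0)-\Phi(p_-)$.

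For the lower bound, take any block path. Write $W=w+\xi$, where $w$ is the mean entry, and put $P_{ab}=\psi(0,s_{ab}(W))$. We use the normalized inner product $(\cdot,\cdot)$ on matrices, its norm, and a bar for the mean. Apply $\ell(J,A)\ge\theta J-(e^\theta-1)A$, with $\theta_{ab}$ for formations and $-\theta_{ab}$ for dissolutions. The action then accrues at rate at least $(\theta,\dot W)-\mathcal H(W,\theta)$, where
\[
\mathcal H(W,\theta)=\overline{(1-W)P(e^\theta-1)+W(1-P)(e^{-\theta}-1)},
\]
with products taken entrywise. We take $\theta=u+a\xi$, where $u=\Phi'(w)$ and $a>0$. This is the gradient of $\Psi(W)=\Phi(w)+\frac a2\|\xi\|^2$. We show that $\mathcal H\le0$ on a small region $\mathcal N=\{|w-\frac12|\le\delta,\ \|\xi\|\le\delta\}$.

Let $c_j$ be the mean of column $j$ of $\xi$. The sibling statistic of block $(i,j)$ is $w^2+w(c_i+c_j)+(\xi^T\xi)_{ij}/K$. The rule is increasing and concave in this statistic, so its secant slopes from $w^2$ are at most $(\varphi(w)-d)/w^2$. Therefore
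\[
\|P-\varphi(w)\|\le\frac{\varphi(w)-d}{w^2}\bigl(\sqrt2\,w+\|\xi\|\bigr)\|\xi\|.
\]
At the critical point, with $w=1/2$ and $\xi=0$, the factor multiplying $\|\xi\|$ is $\sqrt2(\sqrt e-1)<0.92$. For small $\delta$ and nearby parameters we thus have $(\xi,P-W)\le-\|\xi\|^2/20$ on $\mathcal N$.

The $c_j$ have mean zero, so $\overline P=\varphi(w)+O(\|\xi\|^2)$ and $\overline{WP}=w\varphi(w)+O(\|\xi\|^2)$. Since $\mathcal H(w,u)=0$, this gives $\mathcal H(W,u)=O(|u|\|\xi\|^2)$. Expanding in $a$, and using $\overline\xi=0$,
\[
\mathcal H(W,u+a\xi)\le\bigl(-a/20+Ca^2+C|u|\bigr)\|\xi\|^2.
\]
Fix $a$ small. Then take $\delta$ and the parameter neighborhood so small that $|u|$ is negligible. The right side is now nonpositive, so while a path stays in $\mathcal N$ its action is at least the increase in $\Psi$.

At the critical point, $\Phi$ has a strict minimum at $1/2$, and for nearby parameters all fixed points are close to $1/2$. Shrinking the parameter neighborhood again, we have $\Psi>\Phi(p_0)$ on the boundary of $\mathcal N$. A path from $m_-$ to $m_+$ either reaches that boundary or meets $w=p_0$ inside $\mathcal N$. In both cases its action is at least $\Phi(p_0)-\Phi(p_-)$. The argument for $V_+$ is the same.

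(ii) For bounded $x$, $\sigma\varphi(x/\sigma)\to\frac18+x^2$. The model is thus bistable for large $\sigma$, and $\sigma p_-$ and $\sigma p_0$ tend to the two roots of $x=\frac18+x^2$. Also, $\sigma(\Phi(p_0)-\Phi(p_-))$ tends to the integral of $\log(x/(\frac18+x^2))$ between them, which is positive.

Now take $K=\lfloor\sigma/10\rfloor$. Starting from $m_-$, add $10$ to the formation rate in block $(1,1)$ for one unit of time, leaving all other rates free. This has action $O(K^{-2}\log\sigma)$. It gives $\dot W_{11}\ge10-11W_{11}$, and so $W_{11}(1)>0.9$. Thereafter let the path be free. Since $\dot W_{11}\ge1-e^{-10W_{11}^2}-W_{11}$, this entry stays above $0.9$. By Lemma~\ref{l:hom}, all entries eventually exceed $0.8>p_0$, so the path converges to $m_+$. Lemma~\ref{l:paths}(i) finishes the proof.
\end{proof}

Part (ii) has a substantive reading. Under a strong sibling bias, a network reaches the dense phase far more readily through the growth of one small cohesive group than through a uniform rise in density.

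\section{Extensions and Limitations}

Theorems~\ref{t:phase} and~\ref{t:sample} use only (A1)--(A3), and so cover rules beyond \eqref{e:bn}. For example, add a double role bias to the parent and sibling model, so that $1-\psi(1,s)=(1-d)(1-\pi)e^{-(\sigma+\rho)s}$ for the sibling statistic $s$. If $\rho\ge0$ and $(1-\pi)\rho\le\pi\sigma$, then $\partial_s\psi(1,s)\le\partial_s\psi(0,s)$, and (A2) continues to hold. Both theorems then apply wherever (A3) does.

We do not treat stronger double role biases, the inhibitory events of \citet{butts24}, or baselines which vanish with $n$. Nor do we obtain polynomial time at coexistence. Finally, Theorem~\ref{t:sample} is a statement about complexity for a fixed rule. The sampler contains finitely many constants which depend on that rule but not on $n$, including approximations to the barriers and the number of classes $K$. We have proved that suitable constants exist but have not computed them, and the method is not offered as practical software.

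\section{Conclusion}

For dense, monotone, bistable biased nets with triadic statistics and diminishing returns, two variational barriers determine which phase is observed and how long Coupling From The Past must run. The exponential cost of that method is not intrinsic to the model. Whenever the barriers differ, the equilibrium can be sampled exactly in expected polynomial time, without a likelihood and without reversibility. Whether this remains possible when the barriers are equal is left open.

\end{document}
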